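# The Price of a Wrong Causal Order in Forecasting with Time-Varying Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mechanisms behind a time series drift, a causal model is expected to forecast better than a non-causal one. We ask by how much. We study the state-space causal model of Huang, Zhang, Gong and Glymour, with coefficients and log-variances that follow slow autoregressions of order $p$. We find the exact leading term of the excess log loss, both for the causal forecaster and for the best Bayesian regression forecaster. The latter is optimized over all priors on sequences of conditional densities, including nonlinear and nonparametric ones. With $m$ variables, a wrong order multiplies the excess loss by at most $m^{1-1/(2p)}$, and this bound is sharp. For a single target variable the factor is unbounded. A graphical criterion, which needs no faithfulness assumption, says exactly when the factor equals one. For $p=1$, we also find the sample size at which the best order becomes learnable.

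## 1. Introduction

In economics, neuroscience and other fields, the relations between observed variables change over time, and a forecaster has to keep re-estimating them. Huang et al. (2019) proposed to do this in causal coordinates. In their model, the coefficients and log noise variances of a linear acyclic system follow independent autoregressions. Their theorems concern identifiability. Their second claim, that the causal model improves forecasts, rests on informal arguments and experiments.

The size of that improvement is not obvious. At any instant the data are Gaussian, and every ordering of the variables represents them exactly. A wrong ordering only changes how the parameters appear to move. One might therefore expect a sufficiently flexible model of the movement to remove the disadvantage.

This paper asks: *how much accuracy is lost by forecasting in the wrong causal order, when everything else about the forecaster is chosen optimally?* We answer this for slow drift. Our contributions are the following.

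- In Section 4, we compute the regret of the causal forecaster and of the best Bayesian regression forecaster. The two formulas differ only in whether a projection is applied after or before a matrix power.
- In Section 5, we give the sharp worst-case price of a wrong order and characterize all cases in which the price vanishes.
- In Section 6, we show that under first-order drift the causal order can be learned once the sample size is much larger than the square root of the drift's time scale, and in general no earlier.

## 2. Motivation and Related Work

Independent changes of mechanisms have been used to orient edges by Zhang et al. (2017) and Ghassami et al. (2018). Bornschein et al. (2021) and Dhir et al. (2024) select causal structures by predictive or marginal likelihood. Barboza et al. (2026) classify concept drift in causal terms.

Closer to our question, Bengio et al. (2020) proposed that the causal factorization adapts fastest after an intervention. Le Priol et al. (2021) analyzed this for two variables and found that it can fail. Schölkopf et al. (2012) argued that the distribution of the inputs helps prediction only in the anticausal direction, and Wu et al. (2024) quantified this for parametric models with fixed source and target domains. Our result for a single target is a version of their idea under continuing drift. In econometrics, the model of Primiceri (2005) is known to depend on the ordering of the variables, and Arias et al. (2023) measured the effect on density forecasts empirically.

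The cost of tracking one correctly specified, slowly varying model is classical (Benveniste et al., 1990; Ljung & Gunnarsson, 1990; Nelson & Foster, 1994). Our formula for the causal forecaster is of that type. We also use standard local asymptotic normality (Le Cam & Yang, 2000) and the link between Bayesian regret and mutual information (Clarke & Barron, 1990). To our knowledge, the matching bounds over all Bayesian regression models are new, as are their consequences for causal orders.

## 3. Slowly Varying Linear Causal Models

Let $G$ be a directed acyclic graph on $V=\{1,\dots,m\}$. Following Huang et al. (2019), let $X_t=(x_{1,t},\dots,x_{m,t})^\top$ satisfy

$$x_{i,t}=\sum_{j\in \mathrm{PA}_i}b_{ij,t}\,x_{j,t}+e_{i,t},\qquad e_{i,t}\sim N(0,\sigma_{i,t}^2),\qquad h_{i,t}=\log\sigma^2_{i,t}.\tag{1}$$

The noises are independent given the parameters. Each $b_{ij}$ and each $h_i$ either drifts or is constant, and constant edge coefficients are nonzero. Collect the $d\ge1$ drifting parameters in $\theta_t$. Write $f_\theta$ for the resulting $N(0,\Sigma(\theta))$ density.

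The coordinates of $\theta_t$ are independent stationary autoregressions of order $p$:

$$\prod_{l=1}^p\bigl(1-(1-a_{kl}\delta)\mathsf L\bigr)(\theta_{k,t}-\bar\theta_k)=\epsilon^p\sqrt{w_k}\,\eta_{k,t},\qquad \delta=\epsilon^{2p/(2p-1)}.\tag{2}$$

Here $\mathsf L$ is the lag operator, $a_{kl},w_k>0$, and the $\eta_{k,t}$ are independent standard normals. We let $\epsilon\to0$. The law of $\theta_t$ then converges to a nondegenerate Gaussian $\mu$, and the parameters move appreciably over $1/\delta$ steps. For $p=1$, the autoregressive coefficient is $1-a_{k1}\epsilon^2$. Larger $p$ gives smoother drift.

We also write $w_{ij}$ and $v_i$ for the rates $w_k$ of $b_{ij}$ and $h_i$. They are zero for constant parameters and absent edges.

**Forecasters.** Fix disjoint sets $Y,S\subseteq V$. A forecaster sees $X_1,\dots,X_{t-1}$ and $x_{S,t}$, and outputs a density $\hat f_t$ for $x_{Y,t}$. Its regret is

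$$\frac1T\sum_{t=1}^T E\log\frac{f_{\theta_t}(x_{Y,t}\mid x_{S,t})}{\hat f_t(x_{Y,t})}.$$

We compare two classes.

- **All forecasters.** The best one is the posterior predictive distribution of the true model. This is the causal forecaster of Huang et al., computed exactly with the true graph and hyperparameters.
- **Bayesian regression forecasters.** Choose any prior $\Pi$ on sequences $\phi=(\phi_t)$ of conditional densities. Predict by Bayes' rule from the conditional likelihood, so that
$$\prod_{t\le T}\hat f_t(x_{Y,t})=\int\prod_{t\le T}\phi_t(x_{Y,t}\mid x_{S,t})\,\Pi(d\phi).$$

The second class contains Kalman filter regression, regression with stochastic volatility, change-point models, Gaussian process regression and Bayesian neural networks, with arbitrary hyperpriors. The prior may be tuned with full knowledge of (1) and (2).

Let $R^{\rm opt}_\epsilon(Y|S)$ and $R^{\rm reg}_\epsilon(Y|S)$ be the upper limits, as $T\to\infty$, of the infimum of the regret over each class.

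## 4. Forecasting Regret

Fix $\theta$, and let $\mathcal H\subset L^2(f_\theta)$ be the space of centered quadratic forms in $x$. It contains the scores $s_k=\partial_k\log f_\theta$. These are $e_ix_j/\sigma_i^2$ for $b_{ij}$ and $(e_i^2/\sigma_i^2-1)/2$ for $h_i$. Define the *drift operator*

$$A=\sum_k w_k\,s_k\otimes s_k .$$

Let $Q_S=E[\,\cdot\mid x_S]$ be the orthogonal projection onto the forms in $x_S$. Put

$$P=Q_{S\cup Y}-Q_S,\qquad \gamma=\frac1{2p},\qquad \kappa_p=\frac1{2\sin(\pi\gamma)}.$$

Then $Ps_k$ is the score of $f_\theta(x_Y\mid x_S)$.

**Theorem 1.** *As $\epsilon\to0$,*

$$\epsilon^{-1}R^{\rm opt}_\epsilon(Y|S)\to r^{\rm opt}(Y|S):=\kappa_p\,E_\mu\operatorname{tr}\bigl[PA^{\gamma}\bigr],$$

$$\epsilon^{-1}R^{\rm reg}_\epsilon(Y|S)\to r^{\rm reg}(Y|S):=\kappa_p\,E_\mu\operatorname{tr}\bigl[(PAP)^{\gamma}\bigr].$$

We outline the argument here. Complete proofs of all results are in the supplementary material.

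*Proof sketch.*

1. On a block of $K/\epsilon$ steps, the problem converges to filtering an integrated Brownian motion with covariance $A$ in white noise. An eigenvalue $\lambda$ of $A$ costs $\kappa_p\epsilon\lambda^\gamma$ per step.
2. The causal forecaster filters the whole signal and pays for the part of its error that lies in the range of $P$.
3. A regression forecaster can exploit only the projected observations, whose signal has covariance $PAP$. The reason is that no sequence of conditional densities can couple the accumulated marginal and conditional scores while still producing typical data.

The scores of different mechanisms are orthogonal. Hence the optimal regret for the whole vector is

$$r^*:=r^{\rm opt}(V|\emptyset)=\kappa_p\sum_iE_\mu\Bigl[\operatorname{tr}\bigl(\mathsf W_i^{1/2}\Sigma_{\mathrm{PA}_i}\mathsf W_i^{1/2}/\sigma_i^2\bigr)^\gamma+(v_i/2)^\gamma\Bigr],$$

where $\mathsf W_i=\operatorname{diag}(w_{ij})_{j\in\mathrm{PA}_i}$ and $\Sigma_{\mathrm{PA}_i}$ is the covariance of the parents of $i$.

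## 5. The Price of a Wrong Order

Let $\pi$ be an ordering, with initial segments $S_r=\{\pi(1),\dots,\pi(r)\}$. A *forecaster in the order $\pi$* predicts each variable from its predecessors by a separate Bayesian regression forecaster. Examples are the models of Huang et al. on any graph compatible with $\pi$, with any hyperparameters. By Theorem 1, the best such forecaster has regret $\epsilon\,r(\pi)+o(\epsilon)$, where

$$r(\pi)=\kappa_p\sum_{r=1}^mE_\mu\operatorname{tr}\bigl[(P_rAP_r)^\gamma\bigr],\qquad P_r=Q_{S_r}-Q_{S_{r-1}}.$$

### 5.1 Size of the Price

**Theorem 2.**

*(a) For every model and every ordering,*
$$r^*\le r(\pi)\le m^{1-1/(2p)}\,r^*.$$
*The constant cannot be lowered, even for chain graphs.*

*(b) Always $r^{\rm opt}(Y|S)\le r^{\rm reg}(Y|S)$. The ratio $r^{\rm reg}/r^{\rm opt}$ is unbounded already for $m=2$.*

Thus the worst factor is $\sqrt m$ for first-order drift, and it approaches $m$ as the drift becomes smoother.

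### 5.2 When the Price Vanishes

Call nodes $i$ and $k$ *twins* if

$$v_i=v_k=0\qquad\text{and}\qquad w_{ij}/\sigma_i^2=w_{kj}/\sigma_k^2\quad\text{for all }j.$$

Two nodes with constant mechanisms are twins. The two ends of a drifting edge never are.

For $i\in S$ and $k\notin S$, consider the directed paths from $k$ to $i$ that meet $S$ only at $i$. Let $c_{ik}$ be the sum over these paths of the products of their coefficients. It is a polynomial in the drifting coefficients. Call $S$ *closed* if $i$ and $k$ are twins whenever $c_{ik}\not\equiv0$.

**Theorem 3.**

*(a) $r(\pi)=r^*$ if and only if every initial segment of $\pi$ is closed.*

*(b) For predicting one variable $y$ from all the others, $r^{\rm reg}=r^{\rm opt}$ if and only if every child of $y$ is a twin of $y$.*

**Corollary 1.** *Suppose no edge joins twins, as holds if all coefficients drift or all variances drift. Then the orderings that minimize $r(\pi)$ are exactly the causal orderings of $G$. The causal forecaster of $y$ has strictly smaller leading regret than every Bayesian regression forecaster if and only if $y$ has a child.*

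## 6. Causal Discovery from Forecasting Regret

Corollary 1 suggests estimating the regret of each ordering and choosing the smallest. Let $p=1$.

1. Split the first $2K\lfloor K/\epsilon\rfloor$ observations into $2K$ equal windows, with sample second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_{2K}$.
2. Compute
$$\hat\Omega=\frac{3}{2K^2\epsilon}\sum_{r=1}^K(\hat\Sigma_{2r}-\hat\Sigma_{2r-1})^{\otimes2},$$
which estimates $\Omega=\sum_kw_k(\partial_k\Sigma)^{\otimes2}$.
3. The operator $A$ is the image of $\Omega$ under the linear map that sends a perturbation of $\Sigma$ to its score. Substitute $(\hat\Sigma_1,\hat\Omega)$ for $(\Sigma,\Omega)$, and minimize $\sum_r\operatorname{tr}(P_rAP_r)^{1/2}$ over orderings.

**Theorem 4.** *Let $p=1$, and suppose $T=T_\epsilon$ observations are available.*

*(a) Suppose no edge joins twins and $\epsilon T\to\infty$. If $K\to\infty$ slowly enough, the procedure returns a causal ordering with probability tending to one.*

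*(b) Suppose $\epsilon T$ is bounded. Then no test consistently distinguishes $x_1\to x_2$ from $x_2\to x_1$ when all three parameters drift in each model.*

The drift has time scale $\epsilon^{-2}$, while the threshold is $\epsilon^{-1}$. So the order can be learned while the parameters have moved by a vanishing amount.

## 7. Examples

Take $x_1\to x_2$ with correlation $\rho$, and let one parameter drift with a small stationary variance. Let $\nu=\|Q_{\{2\}}s\|^2/\|s\|^2$ be the share of its Fisher information carried by the marginal of the effect. This share is $\rho^4$ for $h_1$, $2\rho^2(1-\rho^2)$ for $b_{21}$, and $(1-\rho^2)^2$ for $h_2$.

By Theorem 1, reversing the order multiplies the regret by $\nu^\gamma+(1-\nu)^\gamma$. Predicting the cause by regression on the effect multiplies it by $(1-\nu)^{\gamma-1}$. The table evaluates these formulas.

| Drifting parameter | $\rho^2$ | Reversed order, $p=1$ | Reversed order, $p=2$ | Regression, $p=1$ | Regression, $p=2$ |
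|---|---|---|---|---|---|
| $b_{21}$ | 0.5 | 1.41 | 1.68 | 1.41 | 1.68 |
| $h_1$ | 0.9 | 1.34 | 1.61 | 2.29 | 3.47 |
| $h_1$ | 0.99 | 1.13 | 1.37 | 7.09 | 18.9 |

## 8. Conclusion

The cost of tracking is a concave function of the drift. A wrong order spreads the change of one mechanism over several conditionals, and tracking these pieces separately costs more than tracking the whole. No choice of priors for the separate conditionals recovers the difference.

Our results concern log loss, slow drift and contemporaneous regressors. We leave open the corresponding questions for squared error, fast drift and lagged regressors.

---

# Supplementary Material

## S1. Proof of Theorem 1

Fix $K\ge2$ and put $n=\lfloor K/\epsilon\rfloor$. A *block* consists of $n$ consecutive times. We let $T\to\infty$, then $\epsilon\to0$, then $K\to\infty$.

The entries of $\Sigma(\theta)$ and its inverse are polynomials in the $b_{ij}$ and $e^{\pm h_i}$. Hence they and their derivatives are bounded by $Ce^{C|\theta|}$.

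We first describe the drift on a block, and then give three lemmas.

**The drift on a block.** For one coordinate, put $r_l=1-a_l\delta$ and define

$$z_t^{(0)}=\epsilon^{-1/2}(\theta_t-\bar\theta),\qquad z^{(l)}_t=\epsilon^{-1}(1-r_l\mathsf L)z^{(l-1)}_t\quad(1\le l<p).$$

Then (2) becomes

$$z^{(l-1)}_t=r_lz^{(l-1)}_{t-1}+\epsilon z^{(l)}_t,\qquad z_t^{(p-1)}=r_pz_{t-1}^{(p-1)}+\sqrt{\epsilon w}\,\eta_t .$$

Since $\delta=o(\epsilon)$, this is an Euler scheme for a chain of $p$ integrators. Let $z_t\in\mathbb R^{pd}$ be the full state. For $t\le n$,

$$\theta_t=E[\theta_t\mid z_0]+\sqrt\epsilon\,u_t.\tag{S1}$$

Here $u$ is independent of everything up to time $0$. The process $u_{\lfloor\tau/\epsilon\rfloor}$ converges in law to $U^0_\tau$, the $(p-1)$-fold integral of a Brownian motion with covariance $\operatorname{diag}(w_k)$. The coefficient of $z_0^{(l)}$ in $z^{(0)}_{\lfloor\tau/\epsilon\rfloor}$ tends to $\tau^l/l!$.

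Summing squared impulse responses gives $\operatorname{Var}(\sqrt\epsilon\,z_0^{(l)})=O((\delta/\epsilon)^{2l})$. Therefore

$$\max_{t\le n}|\theta_t-\theta_0|\to0\quad\text{in probability}.\tag{S2}$$

**Lemma S1** (Kalman & Bucy, 1961; Duncan, 1970). *Let $N$ be the $(p-1)$-fold integral of a Brownian motion with covariance $\Gamma$, started at zero. Observe $dZ=N\,d\tau+dW$, where $W$ is an independent standard Brownian motion. The filtering error at time $\tau$ has covariance $\Gamma^\gamma M(\tau\Gamma^\gamma)$, for a scalar function $M$ that increases to $2\kappa_p$. The mutual information between $N$ and $Z$ on $[0,K]$ is*

$$I_K(\Gamma)=\tfrac12\int_0^K\operatorname{tr}\bigl[\Gamma^\gamma M(\tau\Gamma^\gamma)\bigr]d\tau .$$

*In particular, $I_K(\Gamma)/K\uparrow\kappa_p\operatorname{tr}\Gamma^\gamma$.*

This form follows from the scalar case by diagonalizing $\Gamma$ and rescaling time. The limit of $M$ is the first steady-state gain. It equals minus the sum of the stable roots of $1+(-s^2)^p$, which is $1/\sin(\pi\gamma)$ (the Butterworth pattern; see Kwakernaak & Sivan, 1972).

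**Local sequences.** Call $\theta_t=g_t+\sqrt\epsilon\,u_t$, $t\le n$, a *local sequence at $\vartheta$* if two conditions hold:

- $g$ is deterministic and $\max_t|g_t-\vartheta|\to0$;
- $u$ is Gaussian and converges in law, in the uniform norm, to a continuous process $U$ on $[0,K]$.

Let $\mathbb P$ be the resulting joint law of $u$ and the data. Let $\mathbb P_0$ be the law under which the data have parameters $g_t$ and are independent of $u$.

List the variables with $S$ first and $Y$ next. Whiten $X_t$ by the Cholesky factor of $\Sigma(g_t)$, obtaining $\xi_t$. Whitening identifies $\mathcal H$ with a fixed space, in which $Q_S$ and $P$ do not depend on the parameter. Define an $\mathcal H$-valued process by

$$\langle W_\epsilon(\tau),q\rangle=\sqrt\epsilon\sum_{t\le\tau/\epsilon}q(\xi_t).$$

Under $\mathbb P_0$ it converges to a standard Brownian motion $W$. Write $Ju=\sum_ku_ks_k$, with scores taken at $\vartheta$, and set

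$$L^P_\epsilon=\prod_{t\le n}\frac{f_{\theta_t}(x_{Y,t}\mid x_{S,t})}{f_{g_t}(x_{Y,t}\mid x_{S,t})},\qquad L^P=\exp\Bigl(\int_0^K\langle PJU,dW\rangle-\tfrac12\int_0^K\|PJU\|^2d\tau\Bigr).$$

Let $H_\epsilon$ and $H$ be their averages over the laws of $u$ and $U$. Put $\Xi=\log(L^P_\epsilon/H_\epsilon)$. This is the excess loss on the block of the regression forecaster whose prior is the law of $\theta$.

**Lemma S2.** *For a local sequence, the following hold.*

*(i) Under $\mathbb P_0$ there is a coupling in which $W_\epsilon\to W$ and $u\to U$ almost surely, while $L^P_\epsilon\to L^P$ and $u_nL_\epsilon^P\to U_KL^P$ in $L^1$. The same coupling works for the likelihood ratios of $x_{S\cup Y}$ and of $X$.*

*(ii) Under $\mathbb P$, we have $E\,\Xi^2=O(1)$ and $E\,\Xi\to I(U;PZ)$, the mutual information in the model $dZ=JU\,d\tau+dW$.*

*Proof.* (i) The likelihood ratios are functions of $(W_\epsilon,u)$. Take the product of Skorokhod representations of these two processes. Taylor's formula and the law of large numbers for the Hessian give

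$$\log L^P_\epsilon=\sum_t\langle PJu_t,\Delta_tW_\epsilon\rangle-\frac\epsilon2\sum_t\|PJu_t\|^2+o_P(1).$$

Given $u$, the first sum has independent centered terms. Approximating $U$ by step functions therefore shows that $L^P_\epsilon\to L^P$ in probability. Both variables have conditional mean one given the parameter path. Scheffé's lemma now gives both $L^1$ limits. The other likelihood ratios are treated identically.

(ii) The density of $\mathbb P$ with respect to $\mathbb P_0$ is the likelihood ratio of $X$. By (i), $\Xi$ therefore converges in law to the information density of $U$ and $PZ$. It remains to bound its second moment.

The negative part is controlled by $Ee^{-\Xi}=1$. For the positive part, let $\theta'$ be an independent copy of $\theta$. By Jensen's inequality, $\Xi$ is at most the average over $\theta'$ of

$$\sum_t\log\frac{f_{\theta_t}(x_{Y,t}\mid x_{S,t})}{f_{\theta'_t}(x_{Y,t}\mid x_{S,t})}.$$

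Given $(\theta,\theta')$, the summands are independent. Their means and variances are at most $C\epsilon\,e^{C|\theta_t|+C|\theta_t'|}|u_t-u_t'|^2$. All the variables in this bound are Gaussian with bounded means and variances, and $n\epsilon\le K$. So the sum has a bounded second moment. ∎

This moment bound also holds when $g$ is random and independent of $u$, provided $\theta_t$ has its stationary law. One takes $\theta'$ conditionally independent of $\theta$ given $g$.

The next lemma is what allows arbitrary priors. For a sequence $\phi$ of conditional densities, let $\mathbb P_\phi$ make the pairs $(x_{S,t},x_{Y,t})$ independent, with densities $f_{g_t}(x_S)\phi_t(x_Y\mid x_S)$.

**Lemma S3.** *Let $\psi\ge0$ be a bounded Lipschitz function of the increments of $(Q_SW,PW)$ over a fixed finite partition of $[0,K]$. Suppose $E\,\psi(Q_SW,y)\le1$ for every fixed $y$. Then there are events $\mathcal T_0$, determined by $x_{S\cup Y}$, such that $\mathbb P_0(\mathcal T_0)\to1$ and*

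$$\limsup_{\epsilon\to0}\ \sup_\phi\ E_\phi\bigl[\psi(W_\epsilon)\mathbf 1_{\mathcal T_0}\bigr]\le1 .$$

*Proof.* Let $\sqrt\epsilon\,\alpha_t$ and $\sqrt\epsilon\,\beta_t$ be the one-step increments of $Q_SW_\epsilon$ and $PW_\epsilon$. Put $\bar\beta_t=\beta_t\mathbf 1\{\|\beta_t\|\le n^{1/10}\}$. Let $\mathcal T_0$ be the event that $\bar\beta_t=\beta_t$ for all $t$ and

$$\epsilon\sum_t\|\bar\beta_t\|^2\le K\dim\mathcal H+1,\qquad\Bigl\|\epsilon\sum_{\epsilon t\in I}\alpha_t\otimes\bar\beta_t\Bigr\|\le n^{-1/10}\tag{S3}$$

for each interval $I$ of the partition. Under $\mathbb P_0$ the pairs $(\alpha_t,\beta_t)$ are i.i.d., have all moments, and satisfy $E\,\alpha_t\otimes\beta_t=0$. Hence $\mathbb P_0(\mathcal T_0)\to1$.

Take any sequence $\phi=\phi^\epsilon$. Since $\psi$ is bounded, we need only consider subsequences on which $\mathbb P_\phi(\mathcal T_0)$ stays away from zero.

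Under $\mathbb P_\phi$ the times are independent, and $\alpha_t$ has the same law as under $\mathbb P_0$. Thus the sums in (S3) have variances $O(n^{-3/5})$. By Chebyshev's inequality, their expectations satisfy the bounds (S3) up to $o(1)$.

Now consider the two vectors

$$\Bigl(\sqrt\epsilon\sum_{\epsilon t\in I}\alpha_t\Bigr)_I,\qquad\Bigl(\sqrt\epsilon\sum_{\epsilon t\in I}(\bar\beta_t-E_\phi\bar\beta_t)\Bigr)_I .$$

Their covariances are bounded. Their cross-covariance tends to zero, because $E_\phi\alpha_t=0$. Lindeberg's condition holds, because the $\alpha_t$ are i.i.d. and $\sqrt\epsilon\,\|\bar\beta_t\|\to0$ uniformly. So along a further subsequence they converge jointly to *independent* Gaussian vectors. The first limit has the law of the increments of $Q_SW$.

On $\mathcal T_0$, the argument of $\psi$ is this pair with a deterministic shift of its second part. The translates of $\psi$ share one bound and one Lipschitz constant, so their expectations converge uniformly in the shift. By independence and the hypothesis on $\psi$, each limiting expectation is at most one. ∎

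*Proof of Theorem 1.* The proof has three phases.

**Phase I: lower bound for regression forecasters.** First take a local sequence with $U=U^0$, and arbitrary priors $\Pi=\Pi_\epsilon$. Put

$$D=\int\prod_{t\le n}\frac{\phi_t(x_{Y,t}\mid x_{S,t})}{f_{g_t}(x_{Y,t}\mid x_{S,t})}\,\Pi(d\phi).$$

The total regret on the block is $E\,\Xi-E\log(D/H_\epsilon)$. Lemmas S1 and S2 give $E\,\Xi\to I_K(PAP)$. We show that

$$\limsup E\log(D/H_\epsilon)\le0.\tag{S4}$$

Let $\Lambda_\epsilon$ be the density of the $\mathbb P$-law of $x_{S\cup Y}$ on the block with respect to its $\mathbb P_0$-law. By Lemma S2, it converges in $L^1$ to $\Lambda$, the average over $U$ of $L^{Q_S}L^P$. The processes $Q_SW$ and $PW$ are independent, so $E[\Lambda\mid PW]=H$.

Approximate $\Lambda/H$ in $L^1$ by nonnegative bounded Lipschitz functions $\psi'$ of finitely many increments. The functions

$$\psi=\psi'/\max(1,E[\psi'\mid PW])$$

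satisfy the hypotheses of Lemma S3 and approach $\Lambda/H$ in probability. Given $\eta>0$, we can therefore choose $\psi$ so that

$$\mathcal T=\mathcal T_0\cap\{\Lambda_\epsilon/H_\epsilon\le\psi(W_\epsilon)+\eta\}$$

satisfies $\limsup\mathbb P(\mathcal T^c)\le\eta$. The passage from $\mathbb P_0$ to $\mathbb P$ uses the uniform integrability of $\Lambda_\epsilon$.

Using $\log x\le x-1$ and then Lemma S3,

$$\begin{aligned}E\bigl[\mathbf 1_{\mathcal T}\log(D/H_\epsilon)\bigr]&\le E_0\bigl[\mathbf 1_{\mathcal T}\,D\,\Lambda_\epsilon/H_\epsilon\bigr]-\mathbb P(\mathcal T)\\&\le\int E_\phi\bigl[\psi(W_\epsilon)\mathbf 1_{\mathcal T_0}\bigr]\Pi(d\phi)+\eta-\mathbb P(\mathcal T)\\&\le2\eta+o(1).\end{aligned}$$

On $\mathcal T^c$, write $\log(D/H_\epsilon)=\log(D/L^P_\epsilon)+\Xi$. Since $E[D/L^P_\epsilon]=1$, the positive parts of both terms have bounded second moments. The contribution of $\mathcal T^c$ is thus at most $C\sqrt\eta+o(1)$. This proves (S4).

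Now split $1,\dots,T$ into blocks, and condition on all parameters and data before a given block. The forecaster's current posterior becomes a fixed prior for that block, and (S1) describes the parameters.

The bound just proved holds along every local sequence and every sequence of priors. It is therefore uniform in the prior and locally uniform in $\vartheta$. Conditional regrets are nonnegative, so (S2) and Fatou's lemma give

$$\liminf\epsilon^{-1}R_\epsilon^{\rm reg}\ge E_\mu I_K(PAP)/K .$$

As $K\to\infty$, the right side increases to $r^{\rm reg}(Y|S)$.

**Phase II: a prior that attains the bound.** Let $\tilde z_j=z_{jn}+\zeta_j$, where the $\zeta_j$ are independent standard normal vectors. Define $\Pi$ in three steps.

1. Draw $(\tilde z_j)_j$ from its true joint law.
2. Independently for each $j$, draw the parameter path on block $j$ from its true conditional law given $\tilde z_j$.
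3. Use the conditional densities $f_{\theta_t}(x_Y\mid x_S)$ of this path.

Apply Jensen's inequality to the integral over $\tilde z$, after changing measure to the law of $\tilde z$ given the true $z$. This bounds the total regret by

$$I(z;\tilde z)+\sum_jE\,\Xi_j,$$

where $\Xi_j$ is the variable $\Xi$ for block $j$, given $\tilde z_j$.

To bound the first term, let $\Phi$ be the $n$-step transition matrix of $z$. Then $\tilde z_{j+1}-\Phi\tilde z_j$ has covariance $O(K^{2p})$, uniformly in small $\epsilon$. Now $I(z;\tilde z)$ is the entropy of $\tilde z$ minus that of $\zeta$. By the chain rule it is at most $C\log K$ per block. The first block is an exception, but its cost disappears as $T\to\infty$.

For the second term, $z_0-E[z_0\mid\tilde z_0]$ is Gaussian, is independent of $\tilde z_0$, and has covariance at most the identity. Pass to a subsequence on which this covariance converges. Given $\tilde z_0$, we then have a local sequence with $U=U^0+U^1$. Here $U^1$ is an independent Gaussian polynomial of degree less than $p$, whose coefficients have bounded variances. By independence,

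$$I(U;PZ)\le I(U^0;PZ\mid U^1)+I(U^1;PZ\mid U^0)\le I_K(PAP)+\tfrac{pd}2\log\bigl(1+CK^{2p}\|J\|^2\bigr).$$

Lemma S2(ii), together with (S2) and the moment bound for random $g$, lets us average over $\vartheta\sim\mu$. Hence

$$\limsup\epsilon^{-1}R_\epsilon^{\rm reg}\le\bigl(E_\mu I_K(PAP)+C\log K\bigr)/K .$$

Letting $K\to\infty$ completes the proof for $R^{\rm reg}_\epsilon$.

**Phase III: the optimal forecaster.** Consider the forecast at time $n$, and reveal all parameters and data up to time $0$. This can only reduce the optimal regret. We may again work along a local sequence with $U=U^0$.

The optimal forecast is the posterior mean of $f_{\theta_n}(x_{S\cup Y})$ divided by that of $f_{\theta_n}(x_S)$. Let $\chi$ be its ratio to the true conditional density, evaluated at $X_n$. Since $E\chi=1$, the regret of this step is $E[\chi-1-\log\chi]$.

Expand the densities around $g_n$. Their second derivatives in $\theta$ are at most $Ce^{C|\theta|}$, uniformly in $x$. Posterior moments of $u_n$ average to its prior moments, so the remainders are $O_P(\epsilon)$. With $\hat u=E[u_n\mid X_1,\dots,X_{n-1}]$, we get

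$$\chi=1+\sqrt\epsilon\,\bigl[PJ(\hat u-u_n)\bigr](X_n)+o_P(\sqrt\epsilon).$$

Lemma S2(i), applied to the first $n-1$ observations, shows that $(\hat u,u_n)$ converges in law to $(E[U_K\mid Z],U_K)$. In the limit, $X_n$ is independent of this pair and has density $f_\vartheta$. Since $\chi-1-\log\chi\ge0$, Fatou's lemma and Lemma S1 give

$$\liminf\epsilon^{-1}E[\chi-1-\log\chi]\ge\tfrac12\operatorname{tr}\bigl[PA^\gamma M(KA^\gamma)\bigr].$$

Average over $\vartheta$, use stationarity, and let $K\to\infty$. This yields

$$\liminf\epsilon^{-1}R_\epsilon^{\rm opt}(Y|S)\ge r^{\rm opt}(Y|S).\tag{S5}$$

By stationarity, optimal one-step regrets are nonincreasing in $t$, so their averages converge. The chain rule then splits $R_\epsilon^{\rm opt}(V|\emptyset)$ into the optimal regrets of three tasks: $x_S$, then $x_Y$ given $x_S$, then the remaining variables given both.

The three lower bounds (S5) add up to $\kappa_pE_\mu\operatorname{tr}A^\gamma$. Phase II, applied with $Y=V$ and $S=\emptyset$, gives the same quantity as an upper bound for the sum. So each of the three lower bounds is attained. ∎

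## S2. Proof of Theorem 2

**Lower bounds.** Let $(q_j)$ be an orthonormal basis of the range of $P$ consisting of eigenvectors of $PAP$. By concavity,

$$\operatorname{tr}(PAP)^\gamma=\sum_j\langle q_j,Aq_j\rangle^\gamma\ge\sum_j\langle q_j,A^\gamma q_j\rangle=\operatorname{tr}PA^\gamma.\tag{S6}$$

Equality holds exactly when every $q_j$ is an eigenvector of $A$, that is, when $P$ commutes with $A$. This gives the inequality in (b). Summing over the $P_r$ gives $r(\pi)\ge r^*$.

**Upper bound.** We use two standard facts (Bhatia, 1997). First, with the unitary operator $\mathsf U=\sum_re^{2\pi\mathrm i r/m}P_r$,

$$\sum_rP_rAP_r=\frac1m\sum_{j=1}^m\mathsf U^jA\,\mathsf U^{-j}.$$

Second, Rotfel'd's inequality states that $\operatorname{tr}(A_1+A_2)^\gamma\le\operatorname{tr}A_1^\gamma+\operatorname{tr}A_2^\gamma$ for positive semidefinite $A_1,A_2$ and $0<\gamma\le1$. Together they give

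$$\sum_r\operatorname{tr}(P_rAP_r)^\gamma\le m^{1-\gamma}\operatorname{tr}A^\gamma .$$

**Sharpness.** Take the chain $x_1\to\dots\to x_m$, and let only $h_1$ drift, with score $s$. Put $\rho_k=\operatorname{corr}(x_1,x_k)$ and $\rho_{m+1}=0$. Then $\|Q_{\{k,\dots,m\}}s\|^2=\rho_k^4\|s\|^2$. Since $A$ has rank one and $\|s\|^2=1/2$, the reversed order satisfies

$$r(\pi)/r^*=E_\mu\sum_{k=1}^m(\rho_k^4-\rho_{k+1}^4)^\gamma .$$

Choose the constants so that $\rho_k^4=(m-k+1)/m$ at the mean of $h_1$. Let $v_1\to0$, so that $\mu$ concentrates at that mean. The ratio tends to $m^{1-\gamma}$.

For $m=2$, $Y=\{1\}$ and $S=\{2\}$, the same model gives

$$\frac{r^{\rm reg}}{r^{\rm opt}}=\frac{E_\mu(1-\rho_2^4)^\gamma}{E_\mu(1-\rho_2^4)}.$$

This is unbounded as $v_1\to0$ and then $\rho_2\to1$. ∎

## S3. Proofs of Theorem 3 and Corollary 1

**Lemma S4.** *If $S$ is closed, then $Q_S$ commutes with $A$ for every $\theta$. Otherwise, it fails to commute for $\mu$-almost every $\theta$.*

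*Proof.* The squared Hilbert–Schmidt norm of $(I-Q_S)AQ_S$ is real analytic in $\theta$. It therefore suffices to show that it vanishes identically if and only if $S$ is closed.

Eliminate $x_{S^c}$ from (1). This shows that the variables

$$\tilde e_i=e_i+\sum_{k\notin S}c_{ik}e_k,\qquad i\in S,\tag{S7}$$

are obtained from $x_S$ by a linear map of determinant one. They form a basis of $\mathcal V=\operatorname{span}(x_S)$. Consider two conditions:

- **(A)** If $c_{ik}\not\equiv0$, then $v_i=v_k=0$.
- **(B)** If $j\notin S$ and $w_{lj}>0$, then $l\notin S$ and $c_{il}\equiv0$ for all $i\in S$.

For an edge $j\to l$ with $j\notin S$, splitting paths at their first edge gives

$$\partial c_{ij}/\partial b_{lj}=\begin{cases}c_{il},&l\notin S,\\ \mathbf 1\{l=i\},&l\in S.\end{cases}\tag{S8}$$

*Step 1: commutation implies (A) and (B).* For $R\subseteq V$, let $q_R=x_R^\top\Sigma_{RR}^{-1}x_R-|R|$. Then $Q_Sq_V=q_S$ and $\langle s_k,q_R\rangle=\partial_k\log\det\Sigma_{RR}$. Also $\log\det\Sigma=\sum_ih_i$.

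Put $F=\det\Sigma_{SS}$. Commutation gives $\langle q_V-q_S,Aq_S\rangle=0$, which reads

$$\sum_iv_i\,\partial_{h_i}F\,(F-\partial_{h_i}F)=\sum_{i,j}w_{ij}\,(\partial_{b_{ij}}F)^2.\tag{S9}$$

By the Cauchy–Binet formula,

$$F=\sum_{|R|=|S|}\Delta_R^2\prod_{i\in R}\sigma_i^2,$$

where the $\Delta_R$ are the maximal minors of the coefficient matrix in (S7). In particular, $\Delta_S^2=1$ and $\Delta^2_{(S\setminus i)\cup k}=c_{ik}^2$.

Regard (S9) as a polynomial identity in the drifting variances $\sigma_i^2$. Write $F=\sum_{\mathfrak m}N_{\mathfrak m}\,\mathfrak m$, summed over squarefree monomials $\mathfrak m$ in these variables.

Every monomial in the $i$th term on the left has degree exactly one in $\sigma_i^2$. So $\mathfrak m^2$ does not occur on the left. On the right, its coefficient is $\sum w_{ij}(\partial_{b_{ij}}N_{\mathfrak m})^2$. Hence $F$ does not depend on any drifting coefficient.

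For fixed variances, $c_{ik}^2$ is at most a constant times $F$. So $c_{ik}$ is a bounded polynomial, and is therefore constant. Now (S8) gives (B).

The right side of (S9) vanishes, and so does each nonnegative term on the left. If $c_{ik}\ne0$, both $R=S$ and $R=(S\setminus i)\cup k$ contribute to $F$. Then $0<\partial_{h_l}F<F$ for $l=i,k$, which gives (A).

*Step 2: closedness implies (A) and (B).* Condition (A) is immediate. Suppose (B) fails for an edge $j\to l$. Then there is $i\in S$ with $l=i$ or $c_{il}\not\equiv0$. By (S8), $c_{ij}\not\equiv0$. So $j$ is a twin of $i$, and $l$ is $i$ or a twin of $i$. Hence $w_{lj}/\sigma_l^2=w_{jj}/\sigma_j^2=0$, a contradiction.

*Step 3: under (A) and (B), commutation is equivalent to closedness.* By (A), a noise with drifting variance lies in $\mathcal V$ or in $\mathcal V^\perp$. So $Q_S$ either fixes or annihilates the corresponding score. By (B), a drifting edge $j\to l$ with $j\notin S$ has $e_l\perp\mathcal V$, so $Q_S$ annihilates its score.

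Only edges leaving nodes of $S$ remain. Write $e_l=e_l'+e_l''$ with $e_l'\in\mathcal V$ and $e_l''\in\mathcal V^\perp$. Then

$$(I-Q_S)AQ_S=\sum_{j\in S}\sum_l\frac{w_{lj}}{\sigma_l^4}\,(x_je_l'')\otimes(x_je_l').$$

The subspaces $x_j\mathcal V^\perp$, $j\in S$, are linearly independent, and multiplication by $x_j$ is injective. So this operator vanishes if and only if

$$\sum_lw_{lj}\sigma_l^{-4}\,e_l''\otimes e_l'=0\qquad\text{for each }j\in S.$$

This says that $\mathcal V$ is invariant under the diagonal map $e_l\mapsto(w_{lj}/\sigma_l^2)e_l$. By (S7), it holds exactly when $w_{ij}/\sigma_i^2=w_{kj}/\sigma_k^2$ whenever $c_{ik}\neq0$.

For $j\notin S$, both sides of this last equality vanish by (B). Together with (A), the condition is therefore exactly that $S$ is closed. ∎

*Proof of Theorem 3.* By the equality case of (S6), $r(\pi)=r^*$ exactly when, almost surely, $A$ commutes with every $P_r$. This is equivalent to commuting with every $Q_{S_r}$, and Lemma S4 gives (a).

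For (b), take $S=V\setminus\{y\}$. Then $P=I-Q_S$ and $c_{iy}=b_{iy}$, and Lemma S4 applies again. ∎

*Proof of Corollary 1.* If no edge enters $S$, then all $c_{ik}$ vanish and $S$ is closed.

Otherwise, among the nodes outside $S$ that have a child in $S$, take the last one, $k$, in a causal ordering. Let $i\in S$ be a child of $k$. Then $c_{ik}=b_{ik}\not\equiv0$. Since $i$ and $k$ are not twins, $S$ is not closed. Both claims now follow from Theorem 3. ∎

## S4. Proof of Theorem 4

(a) Fix $K$. Over the $2K$ windows, $(\theta_t-\theta_0)/\sqrt\epsilon$ converges to a Brownian motion with covariance $\operatorname{diag}(w_k)$, independent of $\theta_0$.

For a standard Brownian motion, the difference of its averages over two adjacent intervals of length $K$ has variance $2K/3$. Disjoint pairs of intervals give independent differences. Given the parameters, the sampling error of each $\hat\Sigma_r$ has variance $O_P(\epsilon/K)$.

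By the law of large numbers, it follows that

$$(\hat\Sigma_1,\hat\Omega)-(\Sigma(\theta_0),\Omega(\theta_0))\to0$$

in probability, as $\epsilon\to0$ and then $K\to\infty$. The same holds along any $K_\epsilon\to\infty$ that grows slowly enough. Since $\epsilon T\to\infty$, we may also require $2K_\epsilon^2\le\epsilon T$.

The criterion of each ordering is continuous in $(\Sigma,\Omega)$. At the true values, every causal ordering has criterion $\operatorname{tr}A^{1/2}$. Every other ordering has a strictly larger value for $\mu$-almost every $\theta_0$, by (S6), Lemma S4 and the proof of Corollary 1. There are finitely many orderings, so (a) follows.

(b) Choose $K$ with $T\le\lfloor K/\epsilon\rfloor$. Give the test all $\lfloor K/\epsilon\rfloor$ observations, and also reveal $\Sigma_0=\Sigma(\theta_0)$.

In both models, $\theta\mapsto\Sigma(\theta)$ is a diffeomorphism onto the positive definite matrices. So the two densities $\mu^{(1)}_\epsilon,\mu^{(2)}_\epsilon$ of $\Sigma_0$ converge pointwise to positive limits.

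For $p=1$, we have $E[\theta_t\mid\theta_0]-\theta_0=O(\epsilon)$ on the block. Given $\Sigma_0$, each model is therefore a local sequence with a constant center. In both cases $\mathbb P_0$ makes the data i.i.d. $N(0,\Sigma_0)$. By Lemma S2, the two likelihood ratios $\Lambda^{(1)}_\epsilon,\Lambda^{(2)}_\epsilon$ converge in law under $\mathbb P_0$ to strictly positive variables.

The two error probabilities of any test add up to at least

$$\int E_0\min\bigl(\mu_\epsilon^{(1)}(\Sigma_0)\Lambda^{(1)}_\epsilon,\ \mu_\epsilon^{(2)}(\Sigma_0)\Lambda^{(2)}_\epsilon\bigr)\,d\Sigma_0 .$$

By Fatou's lemma, this stays bounded away from zero. ∎

## References

Arias, J. E., Rubio-Ramírez, J. F., and Shin, M. Macroeconomic forecasting and variable ordering in multivariate stochastic volatility models. *Journal of Econometrics*, 2023.

Barboza, E. V. L., Barddal, J. P., Sabourin, R., and Cruz, R. M. O. Concept drift from a causal perspective. arXiv:2609.25340, 2026.

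Bengio, Y., et al. A meta-transfer objective for learning to disentangle causal mechanisms. *ICLR*, 2020.

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Bornschein, J., Chiappa, S., Malek, A., and Ke, N. R. Prequential MDL for causal structure learning with neural networks. arXiv preprint, 2021.

Clarke, B. S. and Barron, A. R. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.

Dhir, A., Power, S., and van der Wilk, M. Bivariate causal discovery using Bayesian model selection. *ICML*, 2024.

Duncan, T. E. On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 1970.

Ghassami, A., Kiyavash, N., Huang, B., and Zhang, K. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

Huang, B., Zhang, K., Gong, M., and Glymour, C. Causal discovery and forecasting in nonstationary environments with state-space models. *ICML*, 2019.

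Kalman, R. E. and Bucy, R. S. New results in linear filtering and prediction theory. *Journal of Basic Engineering*, 1961.

Kwakernaak, H. and Sivan, R. *Linear Optimal Control Systems*. Wiley, 1972.

Le Cam, L. and Yang, G. L. *Asymptotics in Statistics*, 2nd edition. Springer, 2000.

Le Priol, R., Babanezhad, R., Bengio, Y., and Lacoste-Julien, S. An analysis of the adaptation speed of causal models. *AISTATS*, 2021.

Ljung, L. and Gunnarsson, S. Adaptation and tracking in system identification: a survey. *Automatica*, 1990.

Nelson, D. B. and Foster, D. P. Asymptotic filtering theory for univariate ARCH models. *Econometrica*, 1994.

Primiceri, G. E. Time varying structural vector autoregressions and monetary policy. *Review of Economic Studies*, 2005.

Schölkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K., and Mooij, J. On causal and anticausal learning. *ICML*, 2012.

Wu, X., Gong, M., Manton, J. H., Aickelin, U., and Zhu, J. On causality in domain adaptation and semi-supervised learning: an information-theoretic analysis for parametric models. *JMLR*, 2024.

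Zhang, K., Huang, B., Zhang, J., Glymour, C., and Schölkopf, B. Causal discovery from nonstationary/heterogeneous data: skeleton estimation and orientation determination. *IJCAI*, 2017.
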